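# Functions of Halfspaces Are Learnable in Quasi-Polynomial Time with respect to Blockwise Symmetric Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baum showed that symmetry of the distribution about the origin is enough to learn an intersection of two origin-centered halfspaces. Klivans, Long and Tang showed that an approximate form of this symmetry also suffices. For three halfspaces, central symmetry is no easier than the distribution-free problem for two, where the best known running time is $2^{O(\sqrt n)}$. We prove that symmetry in each coordinate, or in each small block of coordinates, avoids this barrier. Suppose that the coordinates are divided into blocks of size at most $b$, and that negating a block changes probabilities by a factor of at most $\kappa$. Then every Boolean function of $k$ arbitrary halfspaces can be learned to error $\varepsilon$ in time $\exp(\mathrm{poly}(k,b,\kappa,\log(n/\varepsilon)))$. Nothing is assumed about densities, tails, independence, margins or weights.

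The main tool is a procedure that chooses pivots for a linear function without knowing its coefficients.

## 1 Introduction

A *halfspace* is a function $\operatorname{sgn}(p(x))$, where $p:\mathbb R^n\to\mathbb R$ is affine and $\operatorname{sgn}(0)=1$. A *function of $k$ halfspaces* has the form
$$f=g(\operatorname{sgn}p_1,\dots,\operatorname{sgn}p_k),$$
where $g:\{-1,1\}^k\to\{-1,1\}$ is arbitrary. This includes intersections, and threshold networks of any depth with $k$ gates reading the input.

Under an arbitrary distribution, Alman, Patel and Servedio [1] learn such functions in time $2^{\sqrt n(\log n)^{O(k)}}$. Lu [19] learns intersections of two halfspaces in time $2^{O(\sqrt n)}$. Most faster algorithms assume that the distribution has a well-behaved density, independent coordinates, or a margin.

Baum's algorithm [3] is an exception. It learns the intersection of two origin-centered halfspaces whenever $\mathcal D(E)=\mathcal D(-E)$. Klivans, Long and Tang [13] observed that it is enough to have $\mathcal D(-E)\le\kappa\mathcal D(E)$ for certain cones $E$, and they proved this inequality for log-concave distributions with mean zero. They proposed the goal of learning many more halfspaces under a broad class of distributions. We ask how much of that goal follows from reflection symmetry alone.

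Central symmetry cannot go further without progress on the general problem. Take an example $(x,f(x))$ from any distribution, where $f$ is an intersection of two halfspaces. With equal probability, replace it by the point $(x,1)$ labeled $f(x)$ or by the point $(-x,-1)$ labeled $-1$. The new distribution is symmetric. Its labels come from three origin-centered halfspaces, the third being $x_{n+1}\ge0$. A hypothesis of error $\varepsilon/2$ for the new problem gives one of error $\varepsilon$ for the old.

### 1.1 Blockwise Symmetric Distributions

We therefore impose the reflection inequality on small groups of coordinates.

**Definition 1.** *Partition the coordinates of $\mathbb R^n$ into blocks of size at most $b$, and let $R_i$ negate the $i$th block. For $\kappa\ge1$, a distribution $\mathcal D$ is $(b,\kappa)$-symmetric if $\mathcal D(R_iE)\le\kappa\,\mathcal D(E)$ for every $i$ and every Borel set $E$.*

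Our result, Theorem 2, is that functions of $k$ halfspaces can be learned under every such distribution in time
$$\exp\big(\mathrm{poly}(k,b,\kappa,\log(n/\varepsilon))\big).$$
The learner is told the partition. The bound is quasi-polynomial in both $n$ and $1/\varepsilon$, even when $k$, $b$ and $\kappa$ are polylogarithmic. It covers the following distributions.

- **Every unconditional distribution** ($b=\kappa=1$). The signs of the coordinates are uniformly random, and their magnitudes have an arbitrary joint law. The magnitudes may range over any number of scales, and may be chosen to force cancellations in the target halfspaces.
- **Every distribution smoothed by sign flips.** Draw a point from a worst-case distribution on $\mathbb R^n$, negate each coordinate independently with probability $\nu\le1/2$, and then label it. Here $b=1$ and $\kappa=(1-\nu)/\nu$. Thus $\nu=1/\mathrm{polylog}\,n$ already gives quasi-polynomial time.
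- **Ising models of bounded width.** If the field and the couplings at each site have total absolute value at most $\lambda$, then $\kappa=e^{2\lambda}$.

For a fixed partition, the class is also closed under arbitrary mixtures. For three halfspaces under general unconditional distributions, we know of no earlier bound better than the distribution-free one.

The log-concave direction of [13] was developed by Vempala [26], Balcan and Zhang [2], and Diakonikolas, Kane and Ma [8]. Klivans, O'Donnell and Servedio [14] obtain time $n^{O(k^2/\varepsilon^2)}$ under the uniform distribution on the cube. They also obtain quasi-polynomial time for a constant number of halfspaces with polynomially bounded integer weights. Margin assumptions are used in [15, 9, 22]. Smoothed learning is studied with Gaussian perturbations in [6], and with bit flips for a single halfspace in [16]. Wimmer [27] exploits permutation symmetry over a fixed finite alphabet.

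Our theorem does not contain those of [3, 13], which give polynomial time under different assumptions. By the reduction above, making our bound quasi-polynomial in $b$ as well would give a quasi-polynomial distribution-free algorithm.

### 1.2 Our approach: Pivoting on Unknown Weights

Write each block as $x_i=\sigma_ir_i$, where $\sigma_i$ is a sign and $r_i$ is unchanged by reflections. Call $r$ the *shape* of $x$. An affine function becomes
$$p(x)=a_0+\sum_i\sigma_ia_i,\qquad a_i=u_i\cdot r_i.$$
For a fixed shape this defines a halfspace on the Boolean cube. However, every example may have its own shape, so the learner sees each of these halfspaces only once.

Suppose for a moment that the numbers $a_i$ were known. We could choose a few of them greedily, each as far as possible from the signed sums of those already chosen. This produces a *base* and a scale $\tau$. The signed sums of the base are $\tau$-separated, so random signs rarely make $|p|<\tau$. Moreover, every $a_i$ is close to a signed sum of the base. This structure appears in the simplest inverse Littlewood–Offord theorem of Tao and Vu [24]. It lets us replace $p$ by a function with the same sign and a quasi-polynomial margin on most points. A related use of such structure, for halfspaces on the cube, is in [7].

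The difficulty is that the base depends jointly on the example and on all the unknown weights. Our main step computes a quasi-polynomial list of subsets of the sample. Whatever the weights are, one listed subset has a common base at *every* one of its points. The list is computed from shapes alone, so the signs within these subsets remain random.

Learning one region and then removing it is a familiar strategy [5]. Regions obtained from Forster's transform [10] drive the algorithms of [1, 19]. Our regions come from maximum-weight matchings, and they retain an inverse quasi-polynomial fraction of the sample.

## 2 Preliminaries

### 2.1 Sampling and sign patterns

Arithmetic operations and comparisons on real numbers have unit cost. Put
$$\Delta:=k+b+\kappa+\log(n/\varepsilon).$$
A quantity is *moderate* if it is at most $\exp(\Delta^{O(1)})$. Implied constants are absolute. In particular, they do not depend on the sample size $m\ge2$.

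**Theorem 1 ([12]).** *Let $X$ be the average of $N$ independent $[0,1]$-valued variables, or of $N$ values drawn without replacement from a list of numbers in $[0,1]$. Each of the events $X\ge\mathbb EX+t$ and $X\le\mathbb EX-t$ has probability at most $e^{-2Nt^2}$.*

**Lemma 1.** *Given $N\ge1$ linear forms on $\mathbb R^d$, one can list at most $(3N)^d$ points that realize all their sign patterns in $\{-,0,+\}^N$. This takes time $(3N)^d\,\mathrm{poly}(N,d)$.*

*Proof.* We recall the standard argument. If all the forms are zero, list the origin. Otherwise, recurse in the kernel of each nonzero form. List every point obtained, together with a sufficiently close point on each side of that kernel.

A pattern in which some nonzero form vanishes is found inside a kernel. Any other pattern defines an open cone, which we enter from the relative interior of one of its facets. □

We describe some computations as *guessing procedures*, which are executed by exploring every branch. Such a procedure may guess an element of a finite set. It may also make a *comparison*: it lists linear forms in a few unknown weights, and guesses one of the points from Lemma 1 to stand in for those weights. On some branch, all the resulting signs are correct. The signs of $y+y'$ and $y-y'$ determine whether $|y|\le|y'|$, so a single comparison can sort the absolute values of a list of forms.

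### 2.2 Shapes and bases

By adding coordinates that are always zero, we may assume that there are exactly $n$ blocks $x_1,\dots,x_n\in\mathbb R^b$. Write $x_i=\sigma_ir_i$, where $\sigma_i\in\{-1,1\}$ and the first nonzero entry of $r_i$ is positive. If $x_i=0$, take $\sigma_i=1$. The *shape* of $x$ is $r=(r_1,\dots,r_n)$.

For $p(x)=u_0+\sum_iu_i\cdot x_i$, put $a_0=u_0$, $\sigma_0=1$ and $a_i=u_i\cdot r_i$. Then $p(x)=\sum_{i=0}^n\sigma_ia_i$. For a sequence $B=(i_1,\dots,i_t)\in[n]^t$, with repetitions allowed, define
$$V_B:=\Big\{\sum_{j}c_ja_{i_j}:c\in\{-1,0,1\}^t\Big\},\qquad 
\tau_B:=\min_{0\ne c\in\{-1,0,1\}^t}\Big|\sum_jc_ja_{i_j}\Big|.$$
Both depend only on $p$ and the shape. For the empty sequence, $V_B=\{0\}$. Fix
$$\beta:=\varepsilon/100,\qquad L:=\lceil2\kappa\ln(2k/\beta)\rceil.$$

**Definition 2 (base, bad point).** *A sequence $B\in[n]^L$ is a base for $p$ at $x$ if $\operatorname{dist}(a_i,V_B)\le3^b\tau_B$ for every $i\in[n]$. The point $x$ is bad for $p$ if $|p(x)|<\tau_B$ for some $B\in[n]^L$.*

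The next lemma is our only use of symmetry.

**Lemma 2.** *Let $\mathcal D$ be $(b,\kappa)$-symmetric. For almost every shape $r$, every affine $p$ satisfies*
$$\Pr(x\text{ is bad for }p\mid r)\le\beta/(2k).$$

*Proof.* For a sign vector $\sigma$, define a measure on shapes by
$$\mu_\sigma(E)=\mathcal D\big(\{(\sigma_ir_i)_i:r\in E\}\big).$$
Its density with respect to the law of the shape is the conditional probability of the point $(\sigma_ir_i)_i$. If $\sigma$ and $\sigma'$ differ in one place, then $\mu_{\sigma'}\le\kappa\mu_\sigma$. So, for almost every $r$, reflecting one block changes conditional probabilities by a factor of at most $\kappa$.

Fix such an $r$ and any $p$, and choose $B$ to maximize $\tau_B$. If $\tau_B=0$, no point is bad. Otherwise the blocks in $B$ are distinct and nonzero. Condition also on the signs outside $B$. The $2^L$ remaining values of $p$ differ pairwise by at least $2\tau_B$, so at most one of these points is bad.

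Let $\pi$ be its conditional probability. A point $j$ reflections away has probability at least $\pi\kappa^{-j}$. Summing gives $\pi(1+1/\kappa)^L\le1$, and hence $\pi\le e^{-L/(2\kappa)}\le\beta/(2k)$. □

## 3 The Algorithm

The algorithm works with a sequence of points $x^1,\dots,x^m$, which we identify with their positions in $[m]$. The even integer $m$ is fixed in the proof of Theorem 2. Lemmas 5–7 supply a procedure $\mathrm{Regions}$, a family $\mathcal F$ of functions on $[m]$, and numbers $D$ and $\Lambda$. Put $\eta:=\beta/\Lambda$.

1. Choose a uniformly random half of the positions, and call them *visible*. Choose $s^*$ uniformly from the other half. Fill every position except $s^*$ with a random labeled example. These data are the hypothesis. To classify a point, place it at $s^*$ and carry out steps 2–4, which read only the visible labels $y_s$.

2. Compute $\mathcal F$. Let $\mathcal G$ consist of all products of at most $D$ members of $\mathcal F$, with repetitions allowed, and their negatives. Set $U=[m]$.

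3. While $|U|>\beta m$, try to *fit* each $T\in\mathrm{Regions}(U)$ as follows.

   - Start with $h=0$. Each visible $s\in T$ has weight $\mu_s=\min\{1,\max\{0,1-y_sh(s)\}\}$. The sums below run over these points.
   - If $\sum\mu_s\le3\beta|T|$, the fit succeeds.
   - Otherwise, look for $\psi\in\mathcal G$ with $\sum\mu_sy_s\psi(s)\ge\eta|T|$. If there is none, the fit fails. If there is one, replace $h$ by $h+\eta\psi$, recompute the weights, and repeat.

   For the first successful $T$, label its points by $\operatorname{sgn}h$ and remove them from $U$. If every fit fails, leave the loop.

4. Label the remaining points of $U$ negatively, and output the label given to $s^*$.

**Outline of proof.** Lemma 3 finds a large set on which one of several quantities dominates the rest, when each is known only up to a scalar. Lemma 4 uses it to choose one pivot. Repeating this, Lemma 5 finds a region on which each target halfspace has a fixed base.

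On such a region, Lemma 6 replaces each $p_j$ by an average of bounded features. The replacement has a margin at points that are not bad, and it can have the wrong sign only when it is extremely small. Lemma 7 combines the replacements into a polynomial on which bad points have bounded effect. Lemma 8 then shows that the fit succeeds. Finally, Theorem 2 counts the possible runs in order to control both the bad points and the unseen labels.

We begin with the cycle-exchange property of optimal assignments.

**Lemma 3.** *Let $S$ and $J$ be finite sets, with given numbers $\psi_j(s)\ge0$ for $j\in J$ and $s\in S$. In polynomial time one can find disjoint sets $T_j\subseteq S$, each of size $\lfloor|S|/|J|\rfloor$, with the following property. For every nonempty $A\subseteq J$ and all nonnegative $(\lambda_j)_{j\in A}$, some $i\in A$ satisfies*
$$\lambda_j\psi_j(s)\le\lambda_i\psi_i(s)\qquad\text{for all }j\in A,\ s\in T_i.$$

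*Proof.* Consider the factors $\psi_j(s)$ with $s\in T_j$. Choose the sets to maximize first the number of nonzero factors, and then the product of those factors. This is a maximum-weight assignment problem over the lexicographically ordered group $\mathbb Z\times\mathbb R_{>0}$. The Hungarian method [17] solves it using only group operations and comparisons.

Suppose the property fails. For each $i\in A$, there are then $s_i\in T_i$ and $\pi(i)\in A$ with
$$\lambda_{\pi(i)}\psi_{\pi(i)}(s_i)>\lambda_i\psi_i(s_i).\tag{1}$$
The map $\pi$ has a cycle. For each $i$ on that cycle, move $s_i$ to $T_{\pi(i)}$. This preserves the sizes of the sets.

By (1), all the new factors are positive, as are all the $\lambda_i$ on the cycle. If an old factor was zero, the number of nonzero factors has increased. Otherwise, multiplying the inequalities (1) around the cycle cancels the $\lambda_i$ and shows that the product has increased. Both cases contradict optimality. □

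The quantities we need to compare are distances from unknown linear functions to finite sets. These are not known up to scalars. We reduce to Lemma 3 by eliminating one unknown from all of them at once.

**Lemma 4.** *Let $S$ and $J$ be finite sets. For each $j\in J$ and $s\in S$, suppose we are given a vector $v_j(s)\in\mathbb R^t$ and a nonempty list $\mathcal Y_j(s)$ of at most $Y$ linear forms on $\mathbb R^d$. For unknown $\omega\in\mathbb R^d$ and $w_j\in\mathbb R^t$, put*
$$\varphi_j(s):=\min_{y\in\mathcal Y_j(s)}|w_j\cdot v_j(s)-y(\omega)|.$$
*Let $A\subseteq J$ also be unknown, with $1\le|A|\le n$, and put $Q_0=(4|J|(nY)^t)^{t+1}$. There is a guessing procedure that, on some branch, returns $i\in A$ and $T\subseteq S$ such that $|T|\ge\lfloor|S|/Q_0\rfloor$ and*
$$\varphi_j(s)\le3^t\varphi_i(s)\qquad\text{for all }j\in A,\ s\in T.$$
*Exploring all branches takes time $((|S|+1)YQ_0)^{O((t+1)(t+d+\log2n))}$.*

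*Proof.* If $|S|<Q_0$, guess $i$ and return the empty set. Otherwise we use induction on $t$.

For $t=0$, one comparison in $\omega$ sorts the numbers $(\varphi_j(s))_{j\in J}$ for every $s$. Apply Lemma 3 to their ranks, and guess $i$. The conclusion follows by taking all $\lambda_j=1$.

Now let $t\ge1$. Separate the last coordinates, writing $w_j=(w_j',\theta_j)$ and $v_j(s)=(v'_j(s),h_j(s))$. Apply Lemma 3 to the known numbers $|h_j(s)|$. This gives sets $T_j$ of size $q=\lfloor|S|/|J|\rfloor$. Number the elements of each $T_j$ from $1$ to $q$.

*Choosing reference points.* Put $\rho_j(s)=\varphi_j(s)/|h_j(s)|$, with $\rho_j(s)=\infty$ when $h_j(s)=0$. Call $s\in T_j$ *low* if at least $q/2$ points $s'\in T_j$ have $\rho_j(s')\ge\rho_j(s)$.

At least half of each $T_j$ is low. By averaging, for any collection of indices $j$, some number in $[q]$ names a low point for at least half of them. Repeating, we find that $\lfloor\log_2n\rfloor+1$ numbers suffice to name a low point of $T_j$ for every $j\in A$. Guess these numbers. They select at most $n$ *reference points* in each $T_j$.

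*Eliminating an unknown.* Let $J'$ consist of all triples $j'=(j,s^\circ,y^\circ)$, where $s^\circ$ is a reference point of $T_j$ and $y^\circ\in\mathcal Y_j(s^\circ)$. Thus $|J'|\le|J|nY$. Define $\varphi_{j'}$ like $\varphi_j$, but with $\theta_j$ replaced by
$$\hat\theta_{j'}:=\frac{y^\circ(\omega)-w'_j\cdot v'_j(s^\circ)}{h_j(s^\circ)}.$$
Writing $\xi=h_j(s)/h_j(s^\circ)$, we have
$$\varphi_{j'}(s)=\min_{y\in\mathcal Y_j(s)}\big|w'_j\cdot\big(v'_j(s)-\xi v'_j(s^\circ)\big)-(y-\xi y^\circ)(\omega)\big|.$$
If $h_j(s^\circ)=0$, take $\hat\theta_{j'}=\xi=0$ instead. In either case $\xi$ is known. The functions $\varphi_{j'}$ therefore form an instance of the lemma with $t-1$ in place of $t$.

For each $j\in A$, fix a triple $\hat\jmath=(j,s^\circ,y^\circ)$ in which $s^\circ$ is low and $y^\circ$ attains the minimum defining $\varphi_j(s^\circ)$. Let $A'$ be the set of these triples. The procedure does not need to know $A'$. With $\lambda_j=|\theta_j-\hat\theta_{\hat\jmath}|$, we have
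$$\lambda_j\le\rho_j(s^\circ),\qquad|\varphi_j(s)-\varphi_{\hat\jmath}(s)|\le\lambda_j|h_j(s)|\quad\text{for all }s\in S.\tag{2}$$

*Controlling the error.* Guess the index $i_1\in A$ that Lemma 3 gives for these $\lambda_j$. With one comparison in $(w_{i_1},\omega)$, find the set $S'$ of the $\lceil q/2\rceil$ points of $T_{i_1}$ having the largest values of $\rho_{i_1}$. The reference point in $\hat\imath_1$ is low, so (2) gives $\rho_{i_1}\ge\lambda_{i_1}$ on $S'$. Hence, for $s\in S'$ and $j\in A$,
$$|\varphi_j(s)-\varphi_{\hat\jmath}(s)|\le\lambda_j|h_j(s)|\le\lambda_{i_1}|h_{i_1}(s)|\le\varphi_{i_1}(s).\tag{3}$$

Apply the inductive procedure to $S'$ and $J'$. On some branch it returns $\hat\imath_2\in A'$ and a set $T'\subseteq S'$ on which $\varphi_{\hat\jmath}\le3^{t-1}\varphi_{\hat\imath_2}$ for all $j\in A$. Using (3) twice, we obtain on $T'$
$$\varphi_j\le3^{t-1}(\varphi_{i_2}+\varphi_{i_1})+\varphi_{i_1}\le3^t\max\{\varphi_{i_1},\varphi_{i_2}\}.$$
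One comparison in $(w_{i_1},w_{i_2},\omega)$ splits $T'$ according to which term attains this maximum. Return the larger part and its index.

Let $Q_0'$ be the divisor in the recursive call. Then $Q'_0\le(4|J|(nY)^t)^t$, so
$$|T|\ge\Big\lfloor\frac{|S|}{4|J|Q_0'}\Big\rfloor\ge\Big\lfloor\frac{|S|}{Q_0}\Big\rfloor.$$
Each of the $t+1$ levels guesses $O(\log2n)$ indices and makes at most two comparisons. A comparison involves $\mathrm{poly}(|S|,Y,Q_0)$ forms in at most $2t+d$ unknowns. Lemma 1 gives the stated time bound. □

We can now choose bases greedily.

**Lemma 5.** *There are a moderate integer $Q$ and a procedure $\mathrm{Regions}$ with the following properties. Given $U\subseteq[m]$, it reads only the shapes of the points, runs in time $m^{\Delta^{O(1)}}$, and lists subsets of $U$ of size at least $\lfloor|U|/Q\rfloor$. For any affine $p_1,\dots,p_k$, there are a listed set $T$ and sequences $B_1,\dots,B_k$ such that $B_j$ is a base for $p_j$ at every point of $T$.*

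*Proof.* First consider one function $p$. Suppose that $i_1,\dots,i_{t-1}$ have been chosen, and write $V_{t-1}$ for $V_{(i_1,\dots,i_{t-1})}$. Apply Lemma 4 to the current set of points, with
$$J=A=[n],\qquad w_i=u_i,\qquad v_i(s)=r_i^s,\qquad\omega=(u_{i_1},\dots,u_{i_{t-1}}).$$
Use the $3^{t-1}$ forms defining $V_{t-1}$, so that $\varphi_i=\operatorname{dist}(a_i,V_{t-1})$. On some branch we obtain $i_t$ and a subset on which
$$\operatorname{dist}(a_{i_t},V_{t-1})\ge3^{-b}\delta_t,\qquad\delta_t:=\max_{i\in[n]}\operatorname{dist}(a_i,V_{t-1}).$$

Do this for $t=1,\dots,L$, and put $B=(i_1,\dots,i_L)$. Fix a surviving point. The sets $V_t$ increase, so the numbers $\delta_t$ do not increase. If the last nonzero entry of $c\in\{-1,0,1\}^L$ is in position $t$, then $V_{t-1}=-V_{t-1}$ gives
$$\Big|\sum_jc_ja_{i_j}\Big|\ge\operatorname{dist}(a_{i_t},V_{t-1})\ge3^{-b}\delta_L.$$
Consequently $\operatorname{dist}(a_i,V_B)\le\delta_L\le3^b\tau_B$ for every $i\in[n]$, and $B$ is a base.

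This property is preserved on subsets, so we may treat $p_1,\dots,p_k$ in turn. There are $kL$ calls to Lemma 4, and we can take
$$Q=\big(4n(n3^L)^b\big)^{(b+1)kL}.$$
List the final sets from all branches, discarding those that are too small. □

Next we turn a base into a margin. Put
$$d=L+1,\quad G=3^bn+1,\quad W=2dG(dn)^d,\quad\gamma=\frac1{2(n+1)W},\quad M=(2/\gamma)^{2k}.$$
Both $1/\gamma$ and $M$ are moderate integers. We use the classical device of reducing weights by choosing a basic solution of a linear system [20]; see also [11].

**Lemma 6.** *From the unlabeled sample, one can compute in time $m^{\Delta^{O(1)}}$ a family $\mathcal F$ of functions $[m]\to[-1,1]$ with the following property. Let $p$ be affine and nonzero at every sample point, and let $B\in[n]^L$. There is a convex combination $z$ of members of $\mathcal F$ such that, wherever $B$ is a base for $p$:*

(a) *if $|z(s)|\ge1/M$, then $\operatorname{sgn}z(s)=\operatorname{sgn}p(x^s)$;*

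(b) *if $x^s$ is not bad for $p$, then $|z(s)|\ge\gamma$.*

*Proof.* We first define new weights $\tilde a_0,\dots,\tilde a_n$ at each sample point, breaking all ties lexicographically. Let $\alpha=(a_0,a_{i_1},\dots,a_{i_L})$. Call $\ell\in\mathbb Z^d$ *short* if $\|\ell\|_\infty\le n$.

If $\alpha=0$, set all the new weights to zero. Otherwise, let $\tau=\tau_B$ if $\tau_B>0$. If $\tau_B=0$, let $\tau$ be the least positive value of $\ell\cdot\alpha$ over short $\ell$. In both cases $\tau=\ell^\circ\cdot\alpha$ for a short vector $\ell^\circ$.

For $i\in[n]$, choose $c_i\in\{0\}\times\{-1,0,1\}^L$ to minimize $|a_i-c_i\cdot\alpha|$. Put $c_0=(1,0,\dots,0)$. For $0\le i\le n$, let
$$e_i=(a_i-c_i\cdot\alpha)/\tau.$$

Consider the inequalities
$$\ell\cdot\xi\ge j/M\qquad(\ell\text{ short},\ j\in\mathbb Z,\ |j|\le GM).$$
Those satisfied by $\xi=\alpha/\tau$ define a nonempty polyhedron $P$. A minimal face of $P$ contains a point obtained by solving a nonsingular square subsystem and setting the other coordinates to zero. Let $\tilde\alpha$ be the first point of $P$ obtained in this way. The determinant of the subsystem is a nonzero integer, so Cramer's rule gives $\|\tilde\alpha\|_\infty\le G(dn)^d$. This bound does not depend on $M$.

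If $|e_i|>3^b$, set $\tilde a_i=0$. Otherwise, round $e_i$ toward zero to a multiple $\tilde e_i$ of $1/M$, and set
$$\tilde a_i=c_i\cdot\tilde\alpha+\tilde e_i.$$
Then $|\tilde a_i|\le W$. Define $z$ to be the average of the $n+1$ functions $s\mapsto\sigma_i\tilde a_i/W$.

*Listing the functions.* At a given point, the choices of $\ell^\circ$, $c_i$, $P$ and $\tilde e_i$, and all the case distinctions, are determined by the signs of integer combinations of $a_i$ and the entries of $\alpha$. Coefficients of absolute value at most $2GMn$ suffice. Over the whole sample, this gives at most $m(4GMn+1)^{d+1}$ linear forms in the at most $db+1$ unknowns $u_0,u_{i_1},\dots,u_{i_L},u_i$.

For every $B$ and $i$, apply Lemma 1 to these forms. Compute the function $\sigma_i\tilde a_i/W$ for each listed point, and put it in $\mathcal F$. This takes time $m^{\Delta^{O(1)}}$ and includes the functions arising from every $p$.

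*Accuracy.* Fix a point where $B$ is a base, and let $\ell=\sum_{i=0}^n\sigma_ic_i$. This vector is short. If $\tau_B=0$, then $a_i=c_i\cdot\alpha$ for all $i$, so $p=\ell\cdot\alpha\ne0$ and $|p|\ge\tau$. Thus in both cases $\alpha\ne0$, every $|e_i|\le3^b$, and $|p|\ge\tau$ unless the point is bad. We have
$$p/\tau=\ell\cdot\alpha/\tau+\sum_{i=1}^n\sigma_ie_i,\qquad\tilde p:=(n+1)Wz=\ell\cdot\tilde\alpha+\sum_{i=1}^n\sigma_i\tilde e_i.$$

Write $[v]_K$ for the truncation of $v$ to $[-K,K]$. The inequalities defining $P$, applied to $\ell$ and $-\ell$, give
$$\big|[\ell\cdot\tilde\alpha]_G-[\ell\cdot\alpha/\tau]_G\big|\le1/M.$$
The two remainder sums have absolute value at most $G-1$, and they differ by at most $n/M$. Since $[v+e]_1=\big[[v]_G+e\big]_1$ whenever $|e|\le G-1$, it follows that
$$\big|[\tilde p]_1-[p/\tau]_1\big|\le(n+1)/M\le1/2.\tag{4}$$

If $|z|\ge1/M$, then $|[\tilde p]_1|>(n+1)/M$, and (4) proves (a). If $|p|\ge\tau$, then (4) gives $|\tilde p|\ge1/2$, which proves (b). □

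To combine the halfspaces, we use Newman's product [21], in the manner of Beigel, Reingold and Spielman [4] and of [14]. We add factors that make the polynomial small whenever an input is too small to be trusted.

**Lemma 7.** *There are $D=\Delta^{O(1)}$ and a moderate $\Lambda$ with the following property. For every $g:\{-1,1\}^k\to\{-1,1\}$, there is a polynomial $H$ of degree at most $D$, whose coefficients have total absolute value at most $\Lambda$, such that for $z\in[-1,1]^k$:*

(a) *if $\min_j|z_j|\ge\gamma$, then $g(\operatorname{sgn}z)H(z)\ge1$;*

(b) *if $\min_j|z_j|\ge1/M$, then $g(\operatorname{sgn}z)H(z)\ge0$;*

(c) *if $\min_j|z_j|<1/M$, then $|H(z)|\le1$.*

*Proof.* Let $I=\lceil\log_2M\rceil$, $c=\lceil\log_9(4k)\rceil$ and $E=2c(I+1)$. Define
$$q(t)=\prod_{i=0}^I\big(t(t+2^{-i})\big)^{2c},\qquad H(z)=2\gamma^{-2kE}\sum_{\xi\in\{-1,1\}^k}g(\xi)\prod_{j=1}^kq(\xi_jz_j).$$
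We may take $D=2kE$ and $\Lambda=2^{k+1+kE}\gamma^{-2kE}$.

On $[-1,1]$ we have $0\le q(t)\le(2|t|)^E$, and for $t\ge0$ we have $q(t)\ge t^{2E}$. If $1/M\le t\le1$, then $2^{-i}\le t\le2^{1-i}$ for some $0\le i\le I$. The ratio $|t-2^{-i}|/(t+2^{-i})$ is at most $1/3$ for this $i$, and at most $1$ for the others. Therefore $q(-t)\le q(t)/(4k)$.

Suppose that all $|z_j|\ge1/M$. Relative to the term with $\xi=\operatorname{sgn}z$, the other terms have total absolute value at most $(1+1/(4k))^k-1<1/2$. Hence
$$g(\operatorname{sgn}z)H(z)\ge\prod_j(|z_j|/\gamma)^{2E},$$
which proves (a) and (b). If instead some $|z_j|<1/M$, then
$$|H(z)|\le2^{k+1}\gamma^{-2kE}(2^k/M)^E=2^{k+1-kE}\le1.\qquad\square$$

The fit in step 3 is a form of smooth boosting [23], and its analysis is standard.

**Lemma 8.** *Every fit of a nonempty set $T$ makes at most $\eta^{-2}$ updates. A successful fit mislabels at most $3\beta|T|$ visible points. Suppose further that:*

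- *no $p_j$ vanishes on the sample;*
- *each $p_j$ has a common base on $T$;*
- *at most $\beta|T|$ points of $T$ are bad for any of $p_1,\dots,p_k$.*

*Then the fit succeeds.*

*Proof.* Put $\Phi(t)=\int_t^\infty\min\{1,\max\{0,1-v\}\}\,dv$. This function is nonnegative, its derivative is $1$-Lipschitz, and $\Phi(0)=1/2$. An update decreases the sum of $\Phi(y_sh(s))$ over visible $s\in T$ by at least
$$\eta\sum\mu_sy_s\psi(s)-\eta^2|T|/2\ge\eta^2|T|/2.$$
The sum starts at no more than $|T|/2$, which bounds the number of updates. A mislabeled visible point has weight $1$, which gives the second claim.

For the last claim, take $z_1,\dots,z_k$ from Lemma 6 and $H$ from Lemma 7, and put $h^*=H(z_1,\dots,z_k)$. Expanding the products expresses $h^*$ as a nonnegative combination of members of $\mathcal G$, with total weight at most $\Lambda$.

At a point of $T$ where all $|z_j|\ge1/M$, Lemmas 6(a) and 7(b) give $y_sh^*(s)\ge0$. At any other point of $T$, Lemma 7(c) gives $y_sh^*(s)\ge-1$. At a point that is not bad, Lemmas 6 and 7(a) give $y_sh^*(s)\ge1$. Thus, as long as the fit has not succeeded,
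$$\sum\mu_sy_sh^*(s)\ge\sum\mu_s-2\beta|T|>\beta|T|.$$
Some $\psi\in\mathcal G$ therefore satisfies $\sum\mu_sy_s\psi(s)\ge\beta|T|/\Lambda=\eta|T|$. The fit cannot fail. □

It remains to choose the sample size and pass from visible labels to a new point. We use a transductive form [25] of the usual counting argument for compressed hypotheses [18].

**Theorem 2.** *Given $k$, $\kappa$ and the partition into blocks, functions of $k$ halfspaces over $\mathbb R^n$ are PAC learnable with respect to every $(b,\kappa)$-symmetric distribution. For error $\varepsilon$ and confidence $1-\delta$, the running time and sample size are at most*
$$\exp\Big(\big(k+b+\kappa+\log(n/\varepsilon)\big)^{O(1)}\Big)\cdot\log^2(2/\delta).$$
*The hypothesis can be evaluated within the same time bound.*

*Proof.* Suppose that $m\ge Q/\beta$. Every region considered in step 3 then has at least $\beta m/(2Q)$ points, so at most $2Q/\beta$ regions are removed.

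Let $\mathcal T$ contain every region that could be considered in step 3 if the earlier regions were chosen arbitrarily from their lists. This family depends only on the shapes.

Let $\mathcal H$ contain every labeling of $[m]$ that could result if we also stopped at an arbitrary round, and formed each $h$ from an arbitrary sequence of at most $\eta^{-2}$ members of $\mathcal G$. This family depends only on the unlabeled points. By Lemma 8, it contains the algorithm's labeling.

A member of either family is described by a moderate number of choices, each from $m^{\Delta^{O(1)}}$ possibilities. Hence
$$|\mathcal T|,\,|\mathcal H|\le m^Z$$
for a moderate $Z\ge1$ that does not depend on $m$. Set $m=2\lceil(8QZ/\beta^4)^2\rceil$. Since $\ln m\le\sqrt m$, we have
$$m^Z\exp\big(-\beta^3m/(4Q)\big)\le\beta.\tag{5}$$
This $m$ is moderate, and therefore so is the running time $m^{\Delta^{O(1)}}$.

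Now draw the point to be classified from $\mathcal D$. All $m$ points are then independent draws from $\mathcal D$. They are also independent of the visible set and of $s^*$.

*Bad points.* Condition on all the shapes. Only finitely many points have these shapes. By slightly increasing the constant term of each $p_j$, we can ensure that it vanishes at none of them, without changing any label. We use these perturbed functions in the analysis.

The sample points are conditionally independent. By Lemma 2, each is bad for some $p_j$ with probability at most $\beta/2$. By Theorem 1, a fixed $T\in\mathcal T$ contains more than $\beta|T|$ bad points with probability at most
$$e^{-\beta^2|T|/2}\le e^{-\beta^3m/(4Q)}.$$
By (5), with probability at least $1-\beta$ this happens for no $T\in\mathcal T$.

In that event, Lemmas 5 and 8 show that every round has a successful fit. The loop ends with $|U|\le\beta m$, so at most $3\beta m+\beta m$ visible points are mislabeled. The error rate on the visible half is at most $8\beta$.

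*Unseen labels.* Condition instead on all the points. For a fixed labeling, Theorem 1 shows that its error rate on $[m]$ exceeds its visible error rate by more than $\beta$ with probability at most $e^{-\beta^2m}$. By (5), with probability at least $1-\beta$ this happens for no member of $\mathcal H$. The error rate on the other half then exceeds the visible rate by at most $2\beta$.

Thus, with probability at least $1-2\beta$, at most a $10\beta$ fraction of the nonvisible points are mislabeled. Given the points and the visible set, the labeling is fixed and $s^*$ is uniform among the nonvisible positions. The expected error of the hypothesis is therefore at most $12\beta$.

Since $\beta=\varepsilon/100$, Markov's inequality shows that the hypothesis has error at most $\varepsilon/4$ with probability at least $1/2$. Generate $\lceil\log_2(2/\delta)\rceil$ independent hypotheses, and keep the one that does best on $O(\varepsilon^{-2}\log(2/\delta))$ fresh examples. By Theorem 1, the chosen hypothesis has error at most $\varepsilon$ with probability at least $1-\delta$. □
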